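# Integrable Regression on Two Unit Root Indices: The Optimal Rate Is a Random Power of the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies regression on an integrable function of two linear indices of a $d$-dimensional random walk, $d\ge3$. Only about $\log n$ of the $n$ observations carry signal. We show that the index plane can nevertheless be estimated with error at most $n^{-S_n/2+o_P(1)}$, where the exponent $S_n$ remains random in the limit. Its limit law is identified for every $d$ and computed in closed form for $d=3$. The rate is attained by a penalized M-estimator that selects its own subsample and admits nonsmooth losses. When the loss matches the error density, no estimator has a larger exponent. Nonlinear least squares falls short of this rate by a power of $n$ with positive probability, even under Gaussian errors.

**Key words**: Integrable link; multiple-index model; planar random walk; random rate of convergence; robust estimation

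**JEL classification**: C13, C22

## 1 Introduction

An integrable link describes an effect that operates only while a persistent index stays in a bounded range. It therefore allows a response with no trend, such as a stock return, to depend on unit root regressors. Dong, Gao, Peng and Tu (2021) develop M-estimation for the multiple-index model $y_t=g(x_t^\top\theta_0,z_t^\top\beta_0)+e_t$, where $g(u,v)=g_1(u)+g_2(v)$, the vector $x_t$ is integrated and $z_t$ is trending stationary. For integrable $g_1$ they obtain the rate $n^{1/4}$ along $\theta_0$ and $n^{3/4}$ across it. The loss and the error law affect only the asymptotic variance.

Only one of their two indices has a unit root. We ask what happens when both do, so that the effect operates only while two persistent indices are in range at once.

Write $x_t=(x_{1t}^\top,v_t^\top)^\top$, with $x_{1t}\in\mathbb R^2$, $v_t\in\mathbb R^q$ and $q=d-2\ge1$. The model is
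$$
y_t=g(x_{1t}+B_0v_t,\alpha_0)+e_t,\qquad x_t=x_{t-1}+w_t,\qquad t=1,\dots,n. \tag{1.1}
$$
Here $g$ is known, the $2\times q$ matrix $B_0$ describes the index plane, and $\alpha_0$ is a nuisance parameter. A regression function $g(x_t^\top\theta_1,x_t^\top\theta_2)$ has this form if the leading $2\times2$ block of $(\theta_1,\theta_2)$ is invertible: that block becomes $\alpha$.

Two is the largest number of indices for which estimation is possible. With three or more linearly independent indices, the squared signal at time $t$ has mean $O(t^{-3/2})$. Under Gaussian errors all parameter values then give equivalent laws for the infinite sample, and no estimator is consistent.

We know of no earlier study of (1.1). Park and Phillips (2000, 2001), Chang and Park (2003) and Dong, Gao and Tjøstheim (2016) treat functions of a scalar index by Brownian local time. Dong, Gao, Peng and Tu (2023) allow several integrable components, provided that they share one index. Li, Tjøstheim and Gao (2016) cover Harris recurrent regressors, whereas our $x_t$ is transient.

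The difficulty is that two quantities have the same order. The true parameter improves the log-likelihood by a multiple of $\log n$. There are also polynomially many distinguishable planes, and the best of them gains a multiple of $\log n$ by fitting noise. This resembles the threshold effect in signal estimation (Ziv and Zakai, 1969), except that model (1.1) never leaves the threshold region. A local expansion of the objective function therefore cannot determine the rate.

The paper makes four contributions.

1. A penalized M-estimator is shown to be consistent for $B_0$, with a random exponent whose limit law is identified for every $d\ge3$.
2. For the likelihood loss, this exponent is shown to be optimal among all estimators.
3. Gaussian least squares, which is maximum likelihood, is shown not to be rate optimal.
4. For $d=3$ all moments of the limiting exponent are computed.

Section 2 gives the assumptions and the estimator, Section 3 the asymptotic theory, and Section 4 the formulas for $d=3$. Section 5 concludes. Preliminaries, lemmas and proofs are in Appendices A, B and C.

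## 2 Assumptions and the penalized M-estimator

Put $\theta=(\alpha,B)$, $u_t(B)=x_{1t}+Bv_t$, $u_t=u_t(B_0)$ and $g_t(\theta)=g(u_t(B),\alpha)$. Norms are Euclidean, and $c,C$ are positive constants that may change from line to line.

**Assumption A.** *The $w_t$ are iid with mean zero and a density bounded by $Ce^{-c|w|}$, and $x_0=0$. The $e_t$ are iid and independent of $\{w_t\}$.*

**Assumption B.** *The true value $\theta_0$ lies in $\Theta=\mathcal A\times\mathcal B$, a compact box with nonempty interior. The function $g$ is Lipschitz on $\mathbb R^2\times\mathcal A$, satisfies $|g(u,\alpha)|\le Ce^{-c|u|}$, and $g(\cdot,\alpha)\not\equiv0$ for each $\alpha$.*

The parameter $\alpha$ may be absent and need not be identified. Let $G=\sup|g|$, and let $\rho$ be a loss function.

**Assumption C.**

1. *The Lipschitz constant $\psi(e)$ of $\rho$ on $[e-3G,e+3G]$ satisfies $\mathbb E\exp\{\psi(e_1)^a\}<\infty$ for some $a>0$.*
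2. *For $0<|h|\le2G$,*
$$
\mathbb E\exp\{\rho(e_1)-\rho(e_1+h)\}\le1\quad\text{and}\quad K(h):=\mathbb E[\rho(e_1+h)-\rho(e_1)]>0 .
$$

The exponential inequality fixes the scale of the loss. It is the central condition of van Erven et al. (2015).

**Examples.** (a) If $e_1$ has a positive density $f$, then $\rho=-\log f$ satisfies C(2). Condition C(1) holds for normal, Laplace, Student and Cauchy densities, among others.

(b) Let $\rho_0$ be Lipschitz, such as the absolute, Huber or quantile loss, and suppose $\mathbb E[\rho_0(e_1+h)-\rho_0(e_1)]\ge ch^2$ for $|h|\le2G$. Every sufficiently small positive multiple of $\rho_0$ satisfies Assumption C, because $e^{-x}\le1-x+x^2$ for $|x|\le1$. No moment of $e_1$ is needed.

The estimator fits the link only on a few time windows, which it selects. A *chain* is an integer sequence $\tau=(t_0,\dots,t_q)$ with $0=t_0\le t_1\le\dots\le t_q\le n$. Its spacings are $\Delta_i=1+t_i-t_{i-1}$. Define
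$$
m(\tau)=\min_i\Delta_i,\qquad p(\tau)=\sum_{i=1}^q\log\Delta_i,\qquad W(\tau)=\{1\le t\le n:\min_i|t-t_i|\le2m(\tau)\}.
$$
Let $(\widehat\theta,\widehat\tau)$ minimize, up to an error $o_P(\log n)$,
$$
\sum_{t\in W(\tau)}\rho(y_t-g_t(\theta))+\sum_{t\notin W(\tau)}\rho(y_t)+p(\tau) \tag{2.1}
$$
over $\theta\in\Theta$ and all chains. For $d=3$, this amounts to fitting the first $N$ observations at the price $\log N+O(1)$. In general, $e^{p(\tau)}$ is roughly the number of planes that can be distinguished on $W(\tau)$. The penalty is thus a description length in the sense of Barron and Cover (1991).

## 3 Asymptotic theory

Let $\Sigma=\operatorname{Var}(u_1)$ and
$$
k(u)=K(g(u,\alpha_0)),\qquad \kappa=\frac{\int k(u)\,du}{2\pi\sqrt{\det\Sigma}},\qquad \mu(W)=\sum_{t\in W}k(u_t).
$$
The net signal of a chain is $H(\tau)=\mu(W(\tau))-p(\tau)$. Let $H^*$ be its maximum and $\tau^*$ the first maximizer in lexicographic order. The exponent that governs estimation is
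$$
S_n=\frac{\log m(\tau^*)}{\log n}.
$$

To describe its limit, take a Poisson process on $(0,\infty)^2$ with intensity $r^{-2}\,dl\,dr$. Call each of its points $(l,r)$ a *wall* of height $r$ at position $l$. Let $\ell(s)$ be the position of the first wall higher than $s$. For $0<s\le1$, the walls higher than $s$ cut $[0,\ell(1))$ into finitely many intervals, called *$s$-pieces*. Define
$$
F(s)=\max\Big\{\kappa\sum_{i=0}^j|P_i|-\sum_{i=1}^jh_i-(q-j)s\Big\}. \tag{3.1}
$$
The maximum is over $0\le j\le q-1$ and $s$-pieces $P_0<\dots<P_j$ with $P_0=[0,\ell(s))$. Here $|P_i|$ is the length of $P_i$, and $h_i$ is the height of the highest wall between $P_{i-1}$ and $P_i$.

Position measures accumulated signal, and a wall of height $r$ represents a spell of length $n^r$ without signal. The process $\ell$ is the occupation time limit of Kasahara and Kotani (1979) and Kasahara (1982). The same Poisson process describes critical branching genealogies in Popovic (2004).

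**Theorem 3.1.** *Under Assumptions A–C, $F$ has almost surely a unique maximizer $S\in(0,1)$, and $S_n\to_DS$. The law of $S$ has no atoms, and $\mathbb P(S\le s)\ge s$ for $0<s<1$.*

**Theorem 3.2.** *Under Assumptions A–C, for every $\theta_0\in\Theta$ and $\epsilon>0$,*
$$
\mathbb P\big(\|\widehat B-B_0\|\le n^{-(S_n-\epsilon)/2}\big)\to1 .
$$
*In particular, $\widehat B$ is consistent.*

**Remark.** Suppose that (1.1) also contains a term $g_2(z_t^\top\beta_0)$, and that a preliminary fit of this term has error $O_P(n^{-a})$ uniformly in $t$, for some $a>0$. Theorem 3.2 continues to hold after the fit is subtracted from $y_t$. Indeed, by Lemma B.2(1)–(2), the objective changes by a constant plus a term that is uniformly $o_P(1)$.

The next theorem is a matching lower bound. It is integrated over $\theta_0$, since a constant estimator is perfect at one point.

**Theorem 3.3.** *Let Assumptions A–C hold with $\rho=-\log f$, where $f>0$ is the density of $e_1$. For every sequence of estimators $\widetilde B$ and every $\epsilon>0$,*
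$$
\int_\Theta\mathbb P_{\theta_0}\big(\|\widetilde B-B_0\|\le n^{-(S_n+\epsilon)/2}\big)\,d\theta_0\to0 .
$$

**Corollary 3.1.** *Under the conditions of Theorem 3.3:*

1. *If $\theta_0$ is drawn from a density on $\Theta$, then $\|\widehat B-B_0\|=n^{-S_n/2+o_P(1)}$.*
2. *For any estimator and any $a>0$, the set of $\theta_0$ at which $\|\widetilde B-B_0\|=O_P(n^{-a})$ is Lebesgue null.*

Thus the error of $\widehat B$ is polynomially small, but no deterministic polynomial rate is attainable. The last theorem shows that the usual full-sample estimator cannot replace (2.1).

**Theorem 3.4.** *Let Assumptions A and B hold, with $e_t\sim N(0,\sigma^2)$ and $\rho(e)=e^2/(2\sigma^2)$. Let $(\bar\alpha,\bar B)$ minimize $\sum_{t\le n}(y_t-g_t(\theta))^2$ over $\Theta$. For every $\theta_0$ there is $a_0>0$ such that, for every $b>0$,*
$$
\liminf_{n\to\infty}\mathbb P\big(S_n>a_0,\ \|\bar B-B_0\|>n^{-b}\big)>0 .
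$$

On this event, apart from a set of vanishing probability, $\widehat B$ has error at most $n^{-a_0/3}$. The exponent of least squares is below $b$, which can be arbitrarily small.

## 4 The case of three regressors

When $d=3$, (3.1) reduces to $F(s)=\kappa\ell(s)-s$. Let $U$ be the height of the highest wall in $(0,\ell(1))$. The last informative observations occur near time $n^U$, when $v_t$ has size $n^{U/2}$. A formal Fisher information calculation therefore suggests an error of $n^{-U/2}$. The next result gives the probability that this suggestion is correct.

**Corollary 4.1.** *Let $d=3$ and $\gamma=1/\kappa$. Then $U$ is uniform on $(0,1)$, $S\le U$, and*
$$
\mathbb P(S=U)=\frac{\gamma}{e^\gamma-1},\qquad
\mathbb ES^\nu=\frac1{e^\gamma-1}\left(\frac{e^\gamma}{\nu\int_0^1t^{\nu-1}e^{\gamma t}\,dt}-1\right),\quad\nu>0 .
$$

For example, take $g(u)=e^{-|u|^2/2}$, $\Sigma=I_2$, $N(0,\sigma^2)$ errors and the likelihood loss. Then $\gamma=4\sigma^2$, and the formulas give the following values.

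| $\sigma$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| $\mathbb ES$ | 0.493 | 0.458 | 0.339 | 0.057 |
| $\mathbb P(S=U)$ | 0.980 | 0.880 | 0.582 | 0.075 |

With one index, the error variance only rescales the limit distribution. With two, it changes the optimal exponent.

## 5 Conclusion

A second unit root index inside an integrable link makes the optimal rate a random power of $n$. The exponent balances the signal in a set of time windows against the number of planes that those windows distinguish. An M-estimator that makes the same comparison attains the optimal exponent, and least squares does not.

The results concern the exponent and give no limit law for a normalized error. They assume iid increments and exogenous errors, which is more restrictive than the single-index theory. We also leave open whether least squares is consistent and, if so, what its exact exponent is.

## Appendix A: Preliminaries on random walks

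Throughout, $n$ is large and $L=\exp\{(\log n)^{2/3}\}$. We write $a\lesssim b$ if $a\le L^Cb$, with $C$ depending only on the dimensions. Note that $L^C=n^{o(1)}$. A term is *negligible* if it is $O(e^{-cL})$, so polynomially many such terms sum to $o(1)$. "Whp" means with probability tending to one.

Let $\mathcal B^+$ be the closed unit neighbourhood of $\mathcal B$, and let $\Theta^+=\mathcal A\times\mathcal B^+$. Put
$$
V(B)=\{0\le t\le n:|u_t(B)|\le L\},\qquad V_0=V(B_0),\qquad k_L(u)=k(u)1\{|u|\le L\},
$$
$$
\lambda_t(\theta)=\rho(y_t)-\rho(y_t-g_t(\theta)),\qquad\Lambda_W(\theta)=\sum_{t\in W}\lambda_t(\theta),\qquad\Lambda=\Lambda_{[1,n]}.
$$
Minimizing (2.1) means maximizing $\Lambda_{W(\tau)}(\theta)-p(\tau)$. The function $k$ is continuous, not identically zero, and satisfies $0\le k(u)\le Ce^{-c|u|}$. Both $k-k_L$ and $g_t(\theta)$ for $t\notin V(B)$ are negligible.

We use the local limit theorem (Bhattacharya and Ranga Rao, 1976, Theorem 19.1): for centred iid vectors with a bounded density and finite variance, the density of the normalized sum converges uniformly, and hence in $L^1$, to the normal density.

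Uniformly in $B\in\mathcal B^+$,
$$
\text{the densities of }(u_t(B),v_t)\text{ and }u_t(B)\text{ are at most }Ct^{-d/2}\text{ and }C/t. \tag{A.1}
$$
For $t=1$ this follows from Assumption A. By Plancherel's theorem, the one-step characteristic functions are then bounded in $L^2$. Their moduli are also at most $e^{-c\min(|\xi|^2,1)}$, so Fourier inversion gives (A.1) for $t\ge2$.

Bernstein's inequality gives
$$
\mathbb P(|x_t|>L\sqrt t)\le Ce^{-cL}. \tag{A.2}
$$
Integrating (A.1) over a slab gives, for $B\ne B'$,
$$
\mathbb P\big(|u_t(B)|\le L,\ |v_t|\le L\sqrt t,\ |(B-B')v_t|\le z\big)\lesssim\frac{z}{\|B-B'\|\,t^{3/2}}. \tag{A.3}
$$

The next lemma is the exponential law of Kallianpur and Robbins (1954), made uniform in the starting point. The proof follows Darling and Kac (1957).

**Lemma A.1.** *Let $N=n^{r+o(1)}$ with $r>0$. Uniformly in $|u|\le L$, the variable $(\kappa\log n)^{-1}\sum_{t=1}^Nk_L(u+u_t)$ converges in law to an exponential variable with mean $r$.*

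*Proof.* By the local limit theorem, $t\,\mathbb Ek_L(u+u_t)\to\kappa$ uniformly in $|u|\le L$ and $t\ge L^3$. Earlier times contribute $O(\log L)$, by (A.1). The sum therefore has mean $(\kappa r+o(1))\log n$, uniformly in $u$.

In its $j$th moment, terms with repeated times contribute $O((\log n)^{j-1})$. The sum over $t_1<\dots<t_j\le N$ lies between the sum with all successive gaps at most $N/j$ and the sum with all gaps at most $N$. By the Markov property, both are $((\kappa r+o(1))\log n)^j$. The normalized moments thus tend to $j!\,r^j$. $\square$

## Appendix B: Lemmas

A chain is said to be *in* a set if all its points belong to that set.

**Lemma B.1.** *For $J\subset\{1,\dots,n\}$, let $\tau_J$ maximize $p$ among chains in $J\cup\{0\}$. Then $J\subset W(\tau_J)$. Moreover, $p(\tau_J)\le p(\tau)+q\log(q+5)$ for every chain $\tau$ with $J\subset W(\tau)$.*

*Proof.* Let $t\in J$ have distance $D$ from $\tau_J$. Inserting $t$ multiplies the product of spacings by at least $(1+D)/2$. The smallest spacing of the new sequence is at most $m(\tau_J)$, and deleting its right endpoint divides the product by at most $m(\tau_J)$. Maximality gives $1+D\le2m(\tau_J)$.

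For the second claim, write $\tau_J=(s_i)$, and let $t_j,\Delta_j,m$ refer to $\tau$. Let $j(i)$ be the least index of a point of $\tau$ nearest to $s_i$. Then $j(i)$ is nondecreasing and
$$
1+s_i-s_{i-1}\le5m+\sum_{j(i-1)<j\le j(i)}\Delta_j .
$$
When the sum is nonempty, match $i$ with the index of its largest term. These indices are distinct, so the matching extends to a permutation $\pi$ of $\{1,\dots,q\}$. Then $1+s_i-s_{i-1}\le(q+5)\Delta_{\pi(i)}$ for all $i$. $\square$

**Lemma B.2.** *The following hold whp.*

1. *$|x_t-x_s|\le L\sqrt{t-s}$ for $0\le s<t\le n$, and $\max_{t\le n}\psi(e_t)\le L$.*
2. *For every $B\in\mathcal B^+$, at most $L^3$ times $0\le t\le n$ satisfy $|u_t(B)|\le2L$.*
3. *For every chain $\tau$ in $V_0$, each member of $D_\tau=\{B\in\mathcal B^+:\max_i|u_{t_i}(B)|\le2L\}$ satisfies $\|B-B_0\|\lesssim m(\tau)^{-1/2}$. For all $\delta\in(0,\infty]$,*
$$
\operatorname{vol}\{B\in D_\tau:\|B-B_0\|\le\delta\}\lesssim e^{-p(\tau)}\min\{1,m(\tau)\delta^2\}.
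$$
4. *$|\Lambda_W(\theta_0)-\mu(W)|\le2\log L$ for every interval $W\subset[1,n]$.*

*Proof.* Part (1) follows from (A.2), C(1) and a union bound.

(2) Fix $B$, and let $N$ count the times $1\le t\le n$ with $|u_t(B)|\le3L$. By (A.1) and the Markov property, $\mathbb E\binom Nj\le M^j$ with $M=CL^2\log n$. Hence $\mathbb E(1+1/(2M))^N\le2$ and
$$
\mathbb P(N\ge L^3-1)\le2e^{-cL/\log n}.
$$
Take a union bound over a $1/n$-net of $\mathcal B^+$, and use (1) to pass to all $B$.

(3) For $t_i>t_{i-1}$, put $\xi_i=(v_{t_i}-v_{t_{i-1}})/\sqrt{t_i-t_{i-1}}$. Consider sequences $0=t_0<\dots<t_j$ in $V_0$, with $j\le q$, such that $|\xi_j|\le L$ and $\xi_j$ lies within $L^{-4q}$ of the span of $\xi_1,\dots,\xi_{j-1}$. By (A.1), their expected number is at most
$$
(CL^2\log n)^qL^{q-1}L^{-4q}\to0 .
$$
So whp there are none.

Given a chain in $V_0$, choose the $\xi_i$ with $t_i=t_{i-1}$ to be an orthonormal basis of the orthogonal complement of the others. The matrix $X=(\xi_1,\dots,\xi_q)$ then satisfies $|\det X|\gtrsim1$ and $\|X\|\lesssim1$, so $\|X^{-1}\|\lesssim1$. For $B\in D_\tau$ we have $|(B-B_0)v_{t_i}|\le3L$ for all $i$. Together with the boundedness of $\mathcal B^+$, this gives
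$$
|(B-B_0)\xi_i|\lesssim\min\{\Delta_i^{-1/2},\|B-B_0\|\},\qquad i=1,\dots,q .
$$
The first claim follows. The map $B\mapsto(B-B_0)X$ has Jacobian $|\det X|^2$, so the volume is $\lesssim\prod_i\min(\Delta_i^{-1},\delta^2)$. This gives the second claim.

(4) Given $\{x_t\}$, the variables $\lambda_t(\theta_0)-k(u_t)$ are independent and centred, with variance at most $Cg_t(\theta_0)^2$. By (A.1), $\mathbb E\sum_tg_t(\theta_0)^2\le C\log n=o((\log L)^2)$. Kolmogorov's maximal inequality completes the proof. $\square$

**Lemma B.3.** *On the event of Lemma B.2(1)–(2), each chain $\tau$ determines a partition of $\mathcal A\times\mathbb R^{2\times q}$ into cells, depending only on $\tau$ and $\{x_t\}$. Each cell has diameter at most $L^{-5}$ and volume $\gtrsim e^{-p(\tau)}$. If $\theta,\theta'$ lie in one cell and this cell meets $\Theta$, then*
$$
\max_{t\in W(\tau)}|u_t(B)-u_t(B')|\le L^{-5},\qquad|\Lambda_{W(\tau)}(\theta)-\Lambda_{W(\tau)}(\theta')|\le1 .
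$$

*Proof.* Let $Y$ be the $q\times q$ matrix with columns $\eta_i=v_{t_i}-v_{t_{i-1}}$. Put $m=m(\tau)$ and $M=mI_q+YY^\top$. By Hadamard's inequality,
$$
\det M=\det(mI_q+Y^\top Y)\le\prod_i(m+|\eta_i|^2)\lesssim e^{p(\tau)} .
$$
For $t\in W(\tau)$, the vector $v_t$ is a sum of at most $q$ of the $\eta_i$ and a vector of length at most $L\sqrt{2m}$. Hence $|M^{-1/2}v_t|\le2L$.

Partition $\mathbb R^{2\times q}$ by the preimages of cubes of side $L^{-7}$ under $B\mapsto BM^{1/2}$. Each has volume $L^{-14q}/\det M$. Partition $\mathcal A$ into congruent boxes with sides of order $L^{-7}$, and take products. This proves everything except the last inequality, and uses only the bound on the increments of $x_t$.

In the last inequality, each of the at most $L^3$ times in $V(B)$ contributes at most $CL\cdot L^{-5}$. The other times are negligible. $\square$

The next lemma bounds the whole integrated objective, including the contribution of noise, by the net signal.

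**Lemma B.4.** *Fix a deterministic sequence $\delta=\delta_n\in(0,\infty]$. Whp, simultaneously for all unions $W\subset[1,n]$ of at most $q+1$ intervals and all nonempty Borel sets $E\subset\Theta^+\cap\{\|B-B_0\|\le\delta\}$,*
$$
\int_Ee^{\Lambda_W(\theta)}d\theta\lesssim\max_\tau e^{H(\tau)}\min\{1,m(\tau)\delta^2\}.
$$
*The maximum is over chains that lie in $(W\cup\{0\})\cap V_0\cap V(B)$ for some $(\alpha,B)\in E$.*

*Proof.* For a chain $\tau$ in $V_0$, define
$$
\zeta_t=\rho(e_t)-\rho\big(e_t+g_t(\theta_0)1\{t\in W(\tau)\}-g_t(\theta)\big),\qquad
Y_\tau(\theta)=\max_W\exp\sum_{t\in W\cap(V_0\cup V(B))}\zeta_t .
$$
Condition on a path $\{x_t\}$ satisfying Lemma B.2(2)–(3). The maximum involves at most $(2L^3+1)^{2q+2}$ distinct sums. By C(2), the exponential of each has mean at most one. Thus $\mathbb E[Y_\tau(\theta)\mid x]\lesssim1$.

There are at most $L^{3q}$ chains in $V_0$. By Markov's inequality and Lemma B.2(3), whp all of them satisfy
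$$
\int_{\mathcal A\times\{B\in D_\tau:\,\|B-B_0\|\le\delta\}}Y_\tau(\theta)\,d\theta\lesssim e^{-p(\tau)}\min\{1,m(\tau)\delta^2\}. \tag{B.1}
$$

Given $W$ and $\theta\in E$, take $\tau=\tau_J$ with $J=W\cap V_0\cap V(B)$. Then $B\in D_\tau$, and $J\subset W(\tau)$ by Lemma B.1. For $t\in W\cap W(\tau)$, we have $\lambda_t(\theta)=\lambda_t(\theta_0)+\zeta_t$ exactly. For $t\in W\setminus W(\tau)$, one of $g_t(\theta_0)$ and $g_t(\theta)$ is negligible, and hence so is $\lambda_t(\theta)-\zeta_t$. Outside $V_0\cup V(B)$, $\zeta_t$ itself is negligible. Therefore
$$
\Lambda_W(\theta)\le\Lambda_{W\cap W(\tau)}(\theta_0)+\log Y_\tau(\theta)+o(1).
$$
By Lemma B.2(4) and $k\ge0$, it follows that $e^{\Lambda_W(\theta)}\lesssim e^{\mu(W(\tau))}Y_\tau(\theta)$. Integrate, and sum (B.1) over the chains that occur. $\square$

## Appendix C: Proofs of the main results

### Proof of Theorem 3.1

*Step 1: the limit problem.* We have $F(s)\ge\kappa\ell(s)-qs$, and $\ell(s)/s$ is standard exponential. The event that $\kappa\ell(1/i)>q/i$ for infinitely many $i$ has probability at least $e^{-q/\kappa}$. It depends only on walls arbitrarily near position zero, so it has probability one. Hence $\sup F>0$. Since wall positions are dense, $\limsup_{s\to0}F(s)\le0$.

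Between consecutive heights of walls in $(0,\ell(1))$, the function $F$ is strictly decreasing, and it is right-continuous. Its supremum is therefore attained at one of these heights.

Condition on the number of such walls higher than $\epsilon$. Their heights and the lengths of the $\epsilon$-pieces have a joint density. For two of the heights $h<h'$, each of $F(h)$ and $F(h')$ equals one of finitely many linear forms in these variables. The variable $h$ has a nonzero coefficient in the first form and does not occur in the second. Ties thus have probability zero, and $S$ is unique.

The law of $S$ has no atoms, because $S$ is the height of a wall. With probability $s$, the first wall higher than $s$ is also higher than $1$, and then $S\le s$.

*Step 2: convergence of the waiting times.* Continue the walk beyond time $n$, and set
$$
A(t)=\frac1{\kappa\log n}\sum_{j=1}^tk_L(u_j),\qquad T(l)=\min\{t\ge0:A(t)\ge l\},\qquad D_n(l,l')=\frac{\log(1+T(l')-T(l))}{\log n}.
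$$
A centred planar walk with finite variance and a density visits every open set infinitely often (Chung and Fuchs, 1951). So $T(l)$ is finite. Also $|u_{T(l)}|\le L$ and $A(T(l))=l+O(1/\log n)$.

By Lemma A.1 and the strong Markov property, for $l<l'$ the conditional probability of $D_n(l,l')\le r$, given the path up to $T(l)$, tends uniformly to $e^{-(l'-l)/r}$. This is the distribution function of $D(l,l')$, the greatest height of a wall in $(l,l']$. Moreover, for $l<l'<l''$,
$$
D_n(l,l'')=\max\{D_n(l,l'),D_n(l',l'')\}+o(1).
$$
Hence $D_n\to_DD$ jointly at rational arguments. By Skorokhod's representation, we may couple the walks, one for each $n$, so that this convergence is almost sure. Inverting gives, for each fixed $s>0$,
$$
A(\lfloor n^s\rfloor)\to\ell(s)\quad\text{a.s.} \tag{C.1}
$$

*Step 3: upper bound.* Take any sequence of chains, and write the window around $t_i$ as $(a_i,b_i]\subset[1,n]$. Along a subsequence,
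$$
\frac{\log\Delta_i}{\log n}\to r_i,\qquad A(a_i)\to\underline l_i,\qquad A(b_i)\to\overline l_i\le\ell(1).
$$
Put $s=\min_ir_i$ and $O_i=(\underline l_i,\overline l_i)$, and add the point $0$ to $O_0$. Then
$$
\frac{H(\tau)}{\log n}\to\kappa\Big|\bigcup_iO_i\Big|-\sum_ir_i . \tag{C.2}
$$
For rational $l\in O_i$, eventually $|T(l)-t_i|\le2m(\tau)$. So for $i\le i'$, no wall between a point of $O_i$ and a point of $O_{i'}$ is higher than $\max(s,r_{i+1},\dots,r_{i'})$.

If $s=0$, every $O_i$ is therefore null, and the limit in (C.2) is at most $0$.

If $s>0$, each nonempty $O_i$ lies in one $s$-piece. These pieces occur in nondecreasing order, starting with $P_0$. Each change of piece uses a different $r_i$, which is at least the height of the highest wall crossed and so exceeds $s$. At most $q-1$ of the $r_i$ exceed $s$. The limit in (C.2) is thus at most $F(s)$.

*Step 4: lower bound.* Let $P_0,\dots,P_j$ attain $F(S)$. For $1\le i\le j$, choose a rational $l_i$ in the interior of $P_i$ and put $t_i=T(l_i)$. Append $q-j\ge1$ further points at successive distances $\lfloor n^{S+\eta}\rfloor$, where $S<S+\eta<\min(1,h_1,\dots,h_j)$.

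For large $n$ this is a chain, with $m(\tau)=n^{S+\eta+o(1)}$. For each rational $l$ in the interior of a chosen piece, $W(\tau)$ eventually contains $T(l)$, in the window belonging to that piece. Hence $\liminf H^*/\log n\ge F(S)-q\eta$. Let $\eta\to0$.

Steps 3 and 4 show that, almost surely, every sequence of chains with $H(\tau)\ge H^*-o(\log n)$ has $\log m(\tau)/\log n\to S$. This proves $S_n\to_DS$. It also proves that, for each $\epsilon>0$,
$$
\Gamma_n(\epsilon):=\min\Big\{\frac{H^*-H(\tau)}{\log n}:\Big|\frac{\log m(\tau)}{\log n}-S_n\Big|\ge\epsilon\Big\}\quad\text{satisfies}\quad\frac1{\Gamma_n(\epsilon)}=O_P(1). \tag{C.3}
$$
$\square$

### Proof of Theorem 3.2

Work on the events of Lemmas B.2 and B.4, with $\delta=\infty$. Take any $\theta\in\Theta$ and any chain $\tau$, and let $E$ be the cell of $\tau$ containing $\theta$. By Lemmas B.3 and B.4,
$$
e^{\Lambda_{W(\tau)}(\theta)-p(\tau)}\lesssim\int_Ee^{\Lambda_{W(\tau)}(\theta')}d\theta'\lesssim e^{H(\tau')}\le e^{H^*}, \tag{C.4}
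$$
where $\tau'$ is a chain in $(W(\tau)\cup\{0\})\cap V_0\cap V(B')$ for some $(\alpha',B')\in E$. Lemma B.3 gives $B\in D_{\tau'}$. Hence $\|B-B_0\|\lesssim m(\tau')^{-1/2}$, by Lemma B.2(3).

Apply this to $(\widehat\theta,\widehat\tau)$. Comparison with $(\theta_0,\tau^*)$ and Lemma B.2(4) give
$$
\Lambda_{W(\widehat\tau)}(\widehat\theta)-p(\widehat\tau)\ge H^*-o_P(\log n).
$$
So $H(\tau')\ge H^*-o_P(\log n)$, and (C.3) yields $m(\tau')=n^{S_n+o_P(1)}$. This proves the bound. Consistency follows because $S>0$ almost surely. $\square$

### Proof of Theorem 3.3

Draw $\theta_0$ uniformly from $\Theta$. By dominated convergence, statements that hold whp for each $\theta_0$ hold whp under the joint law. The posterior $\Pi$ has density $e^{\Lambda(\theta)}/Z$, where $Z=\int_\Theta e^{\Lambda(\theta)}d\theta$.

*Step 1: $Z\gtrsim e^{H^*}$ whp.* Condition on a path $\{x_t\}$ satisfying the increment bound in Lemma B.2(1) and the bound in Lemma B.2(2). Neither involves $\theta_0$. For a chain $\tau$ and one of its cells $E\subset\Theta$, put
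$$
R(\tau,E)=\frac1{\operatorname{vol}E}\int_E\exp\{\Lambda_{[1,n]\setminus W(\tau)}(\theta)\}\,d\theta .
$$
This is the density of $(y_t)_{t\notin W(\tau)}$, given $x$ and $\theta_0\in E$, with respect to the law of pure noise. The usual change of measure bound gives
$$
\mathbb P(R(\tau,E)\le\eta\mid x,\ \theta_0\in E)\le\eta .
$$
Call $(\tau,E)$ *active* if $\max_i|u_{t_i}(B)|\le2L$ throughout $E$. Each point of $\Theta$ belongs to the cells of at most $L^{3q}$ active pairs. Take $\eta=L^{-3q-1}$ and sum over active pairs. With probability at least $1-1/L$, every active pair with $\theta_0\in E$ then has $R(\tau,E)>L^{-3q-1}$.

Now take $\tau=\tau_J$ with $J=W(\tau^*)\cap V_0$. By Lemma B.1, $H(\tau)\ge H^*-C$. The cell $E$ of $\tau$ containing $\theta_0$ lies in $\Theta$ whp, because its diameter is at most $L^{-5}$. The pair is active by Lemma B.3. Lemmas B.3 and B.2(4) now give
$$
Z\ge\operatorname{vol}(E)\,R(\tau,E)\,e^{\Lambda_{W(\tau)}(\theta_0)-1}\gtrsim e^{H^*}.
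$$

*Step 2: small balls have small posterior mass.* Fix $s>0$, and apply Lemma B.4 with $W=[1,n]$ and $\delta=2n^{-s/2}$. Split the chains according to whether $m(\tau)\le n^{S_n+\epsilon/4}$. On the event $S_n\le s-\epsilon/2$, we obtain whp
$$
\Pi(\|B-B_0\|\le\delta)\lesssim\max\{n^{-\epsilon/4},n^{-\Gamma_n(\epsilon/4)}\}.
$$
By (C.3), this posterior mass is $o_P(1)$ on that event.

Let $D$ be the ball of radius $n^{-s/2}$ around $\widetilde B$. If $B_0\in D$, then $D\subset\{\|B-B_0\|\le\delta\}$. Since $D$ is a function of the data, for every $\eta>0$,
$$
\mathbb P(B_0\in D,\ \Pi(D)\le\eta)=\mathbb E\big[\Pi(D)1\{\Pi(D)\le\eta\}\big]\le\eta .
$$
Hence $\mathbb P(\|\widetilde B-B_0\|\le n^{-s/2},\ S_n\le s-\epsilon/2)\to0$. A fixed finite grid of mesh $\epsilon/2$ always contains some $s\in[S_n+\epsilon/2,S_n+\epsilon]$. A union bound over this grid completes the proof. $\square$

### Proof of Corollary 3.1

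Part (1) combines Theorems 3.2 and 3.3. For part (2), we may take $a<1$. At any $\theta_0$ where the stated rate holds,
$$
\liminf\mathbb P_{\theta_0}\big(\|\widetilde B-B_0\|\le n^{-(S_n+a/2)/2}\big)\ge\mathbb P(S\le a/2)\ge a/2 .
$$
By Fatou's lemma and Theorem 3.3, such points form a null set. $\square$

### Proof of Theorem 3.4

Rescale so that $\sigma=1$. Then $k=g(\cdot,\alpha_0)^2/2$, and least squares maximizes $\Lambda(\theta)=\sum_t\{y_tg_t(\theta)-g_t(\theta)^2/2\}$. We show that some plane always gains a fixed multiple of $\log n$ from noise, while with positive probability all planes near $B_0$ gain less.

*Step 1: a positive fraction of planes have a suitable amount of late occupation.* Put
$$
X(B)=\frac1{\log n}\Big(\sum_{1\le t\le\sqrt n}k_L(u_t(B)),\ \sum_{\sqrt n<t\le n}k_L(u_t(B))\Big).
$$
Call $B$ *good* if $X(B)\in(0,\frac1{100})\times(\frac1{40},\frac1{20})$. By (C.1), applied at $(\alpha_0,B)$, the vector $X(B)$ converges in law to a positive multiple of $(\ell(\frac12),\ell(1)-\ell(\frac12))$. This law charges the rectangle but not its boundary. So $\mathbb P(B\text{ is good})$ has a positive limit.

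We claim that $X(B)$ and $X(B')$ are asymptotically independent when $B\ne B'$. Let $\xi$ and $\xi'$ be nonnegative linear combinations of their respective coordinates. Fix $h$ with $1/h$ an integer, and put $N_j=\lfloor n^{jh}\rfloor$. For $1\le j<1/h$, let $\xi_j,\xi_j'$ be the contributions of the times $L^3N_j<t\le N_{j+1}$. By (A.1), the omitted times contribute $O(h)+o(1)$ in mean.

On $|x_{N_j}|\le L\sqrt{N_j}$, the local limit theorem shows that the conditional law of $x_{\lfloor L^3N_j\rfloor}$, given the path up to $N_j$, is within $o(1)$ in total variation of a normal law that does not depend on that path. The pairs $(\xi_j,\xi'_j)$ are thus asymptotically independent across $j$. It follows that
$$
|\operatorname{Cov}(e^{-\xi},e^{-\xi'})|\le\sum_j\big\{\mathbb E\min(1,\xi_j\xi_j')+\mathbb E\xi_j\,\mathbb E\xi_j'\big\}+Ch+o(1).
$$
By (A.1), $\mathbb E\xi_j\,\mathbb E\xi_j'\le Ch^2$. Likewise, pairs of times at distance at least $N_jn^{-h}$ contribute at most $Ch^2$ to $\mathbb E\xi_j\xi'_j$. If a closer pair contributes and Lemma B.2(1) holds, then some $t>N_j$ in $V(B)$ has $|(B-B')v_t|\le CL\sqrt{N_jn^{-h}}$. By (A.3), this has probability $\lesssim n^{-h/2}$.

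The covariance is therefore at most $Ch+o(1)$ in absolute value. Letting $h\to0$ proves the claim. A variance calculation with dominated convergence now shows that the volume of good $B\in\mathcal B$ converges in probability to a positive constant.

*Step 2: some plane fits the noise.* Draw $\lfloor n^{1/10}\rfloor$ independent uniform points $B_i\in\mathcal B$, and put $\theta_i=(\alpha_0,B_i)$. Whp a fixed positive fraction of them are good. The sets $V(B_i)\cap(\sqrt n,n]$ are also disjoint whp. Indeed, $\mathbb E\|B_1-B_2\|^{-1}<\infty$, so by (A.2) and (A.3) the expected number of overlaps is $\lesssim n^{1/5-1/4}$.

Condition on $x$ and the $B_i$. The sums of $e_tg_t(\theta_i)-g_t(\theta_i)^2/2$ over these disjoint sets are independent $N(-m_i,2m_i)$ variables, where $m_i/\log n$ is the second coordinate of $X(B_i)$. For good $B_i$, the sum exceeds $m_i>\frac1{40}\log n$ with probability at least $n^{-1/20-o(1)}$. Whp this happens for some good $B_i$.

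Take the first such $i$. This choice does not involve the errors up to time $\sqrt n$, so those times contribute at least $-\frac1{100}\log n-O_P(\sqrt{\log n})$. Since $\sum_tg_t(\theta_i)^2\le\log n$, the Cauchy–Schwarz inequality applied to $\sum_tg_t(\theta_i)g_t(\theta_0)$ gives, whp,
$$
\max_\Theta\Lambda\ge\tfrac1{100}\log n-\sqrt{2\mu([1,n])\log n}. \tag{C.5}
$$

*Step 3: an event on which the true signal ends early.* Fix $a>0$ with $(2q+2)a+\sqrt{2(q+2)a}<\frac1{100}$, and put $N=\lfloor n^a\rfloor$. Let $E_1$ be the event that

- $(q+1)a\log n\le\mu([1,N])\le(q+2)a\log n$;
- $|u_N|\ge\sqrt N/L$;
- every subinterval $W\subset[1,N]$ of length at most $5n^{a_0}$ has $\mu(W)\le a\log n/(2q+2)$.

The first condition has positive limiting probability, by Lemma A.1. The second holds whp, by (A.1). The third fails with probability at most $Ca_0/a^2+o(1)$, by Markov's inequality applied to $\sum k(u_t)k(u_{t'})$, summed over $t,t'\le N$ with $|t-t'|\le5n^{a_0}$. Fix $a_0$ so small that $\liminf\mathbb P(E_1)>0$.

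It suffices to treat $b<a$. Let $E_2$ be the event that $|u_t|\ge n^{-b/2}\sqrt t$ for $N\le t\le n$. Take $h\in(0,b)$ and $N\le N'\le n$, and put $N''=\lceil N'n^h\rceil$ and $R=n^{-b/2}\sqrt{N''}$. Condition on a path up to $N'$ with $|u_{N'}|\ge\sqrt{N'}/L$.

The expected number of $t\in[N',2N'']$ with $|u_t|\le R$ is at most $CR^2h\log n$. To see this, use (A.2) for $t-N'\le N'/L^5$ and (A.1) for later times. After a visit to this disc, the expected number of visits in the next $N''$ steps is at least
$$
c\sum_{R^2\le j\le N''}\frac{R^2}{j}\ge cR^2b\log n,
$$
by the local limit theorem. The disc is therefore visited during $[N',N'']$ with probability at most $Ch/b$, which is below $1/4$ for small $h$.

By (A.1), we also have $|u_{N''}|\ge\sqrt{N''}/L$ with conditional probability $1-o(1)$. Iterating at most $\lceil1/h\rceil$ times gives $\mathbb P(E_2\mid E_1)\ge2^{-\lceil1/h\rceil}$.

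*Step 4: comparison.* Work on $E_1\cap E_2$ and the preceding whp events. If $t>N$ and $\|B-B_0\|\le n^{-b}$, then
$$
|u_t(B)|\ge\sqrt t\,(n^{-b/2}-Ln^{-b})>L .
$$
Times after $N$ are thus negligible, both for $\mu$ and for $\Lambda(\theta)$ at such $B$.

The chain $t_i=iN$ has windows covering $[1,N]$ and penalty $qa\log n+o(1)$. Hence $H^*\ge a\log n-o(1)$. A chain with $m(\tau)\le n^{a_0}$ has $H(\tau)\le\frac a2\log n+o(1)$, by the third condition in $E_1$. So $S_n>a_0$.

Applying (C.4) to the chain $t_i=iN$ gives
$$
\sup_{\theta\in\Theta:\,\|B-B_0\|\le n^{-b}}\Lambda(\theta)\le H^*+(qa+o(1))\log n\le((2q+2)a+o(1))\log n .
$$
By (C.5) and the choice of $a$, this is less than $\max_\Theta\Lambda$. Therefore $\|\bar B-B_0\|>n^{-b}$. $\square$

### Proof of Corollary 4.1

Let $l$ be the position of the wall of height $U$. By the Mecke formula for Poisson processes, $(U,l,\ell(1))$ has density $u^{-2}e^{-l'/u}$ on $0<u<1$, $0<l<l'$. So $U$ is uniform, and $l/U$ and $\mathcal E=(\ell(1)-l)/U$ are standard exponential, all three being independent. Given these variables, the walls in $(0,l)$ form the Poisson process restricted to heights below $U$. After both coordinates are divided by $U$, they form a copy of the configuration on $(0,\ell(1))$, independent of $(U,\mathcal E)$.

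Put $\omega=\min_{0<s\le1}\{\ell(1)-\ell(s)+\gamma s\}$, which is attained at $S$. With primes referring to the copy,
$$
(\omega,S)=\begin{cases}U\cdot(\gamma,1),&\mathcal E+\omega'>\gamma,\\ U\cdot(\mathcal E+\omega',S'),&\mathcal E+\omega'<\gamma.\end{cases}
$$
Let $P=\mathbb P(S=U)$. By this recursion, the measure $\mathbb E[S^\nu;\omega\in dx]$ has a density $\phi$ on $(0,\gamma)$ satisfying
$$
\phi(x)=x^\nu\Big\{P\gamma^{-\nu-1}+\int_x^\gamma z^{-\nu-1}\chi(z)\,dz\Big\},\qquad\chi(z)=\int_0^z\phi(x)e^{x-z}\,dx .
$$
Thus $I(x)=e^x\phi(x)$ is smooth and
$$
xI'(x)=(x+\nu)I(x)-\int_0^xI(t)\,dt. \tag{C.6}
$$
Differentiating gives $xI''=(x+\nu-1)I'$, so $I'(x)=C_\nu x^{\nu-1}e^x$. Letting $x\to0$ in (C.6) gives $I(0+)=0$.

The boundary value $\phi(\gamma)=P/\gamma$ determines $C_\nu$. Integration by parts then yields
$$
\mathbb ES^\nu=\int_0^\gamma e^{-x}I(x)\,dx=\frac{C_\nu\gamma^\nu}{\nu}-\frac P\gamma
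=\frac P\gamma\left(\frac{e^\gamma}{\nu\int_0^1t^{\nu-1}e^{\gamma t}\,dt}-1\right).
$$
As $\nu\to0$, the left side tends to one because $S>0$, and the denominator inside the parentheses tends to one. Hence $P=\gamma/(e^\gamma-1)$, and both formulas follow. $\square$
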